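# Seeding with Differentially Private Network Information: Short Proofs and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public health planners often choose whom to treat from sensitive contact-tracing records. Liu, Rahimian, and Yu (2023) state sample complexity guarantees for two private seeding algorithms, one central and one local. We analyze both by one short argument: fix a bad sequence of seeds, bound its probability by a single exponential moment, and sum over sequences. This proves their local theorem in full and lowers the exponent of $1/\epsilon$ from $2k^2$ to $2k$, where $k$ is the number of seeds. Their central theorem is false as printed, because one term lacks a factor $k$. We prove the corrected theorem and show that their algorithm needs this factor. A subsampled variant attains the printed bound for all $\epsilon\ge\ln 3$.

## 1. Introduction

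A prevention program that can enroll only a few people does best by choosing those whose treatment benefits many others. Tracing records help to identify them, but the choice may then disclose who appeared in which record. Liu, Rahimian, and Yu (2023), henceforth LRY, control this disclosure with differential privacy (DP). They ask how many records a private greedy algorithm needs in order to approach the classical $1-1/e$ guarantee. In this paper we give a shorter route to the answer.

Section 1.1 summarizes the results and Section 1.2 relates them to earlier work. Section 2 sets up the problem. Section 3 states the guarantees for the central and local regimes, and Section 4 describes what remains open. All proofs are in Appendix A.

### 1.1. Summary of the main results

The main result of LRY has two parts. Each asserts that an $\epsilon$-private algorithm, given $m$ influence samples from a graph on $n$ nodes, finds with high probability at most $k$ seeds whose influence is at least $(1-1/e)\mathsf{OPT}-\alpha n$.

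- **Central (LRY, Theorem 3.2).** The algorithm is greedy selection by the exponential mechanism, with budget $\epsilon/k$ per step. The run time is $O(knm)$ and the stated sample size is
$$m=\max\Big\{\frac{12}{\alpha\epsilon},\frac{9}{\alpha^2}\Big\}\,k\ln n. \tag{1}$$
- **Local (LRY, Theorem 3.5).** The algorithm is greedy selection after randomized response with flip probability $\rho=1/(1+e^\epsilon)$. The run time is $O(nk^4+kn^2m)$ and the stated sample size is
$$m=O\big(k^3V_{\rho,k}^2\ln n/\alpha^2\big),\qquad V_{\rho,k}=O\big((1/2-\rho)^{-k^2}\big). \tag{2}$$

**One argument for both regimes.** A greedy run produces one of at most $n^k$ sequences. Once a sequence is fixed, all sets that the run compares are deterministic, and the chance of producing it is controlled by one sum of independent variables. We show that each bad sequence has probability at most $n^{-2k}$. The tools are the usual greedy inequality and Hoeffding's lemma.

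**The local theorem.** Theorem 3.4 proves (2) for the same algorithm and all parameter values, with a smaller sample size and run time $O(knm)$.

**The central theorem.** Bound (1) cannot be proved for the algorithm of LRY. Their Theorem 3.1 has an error term proportional to $k^2n/(\epsilon m)$, which becomes $kn/(\epsilon m)$ in the proof of their Theorem 3.2. Our Theorem 3.1 restores the factor $k$, and Proposition 3.2 shows that it is necessary. Theorem 3.3 recovers (1) and the printed run time for $\epsilon\ge\ln3$ by modifying the algorithm. We do not obtain both for every smaller $\epsilon$.

### 1.2. Comparisons with related work

**Seeding from samples.** Kempe et al. (2003) applied the greedy analysis of Nemhauser et al. (1978) to influence maximization, and influence samples come from Borgs et al. (2014). Lemma 2.1 is the standard greedy analysis with additive errors. Versions of it appear in Gupta et al. (2010) and LRY.

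**Private greedy selection.** The usual analysis (Gupta et al. 2010, Mitrovic et al. 2017, LRY) applies the utility theorem for the exponential mechanism (McSherry and Talwar 2007) in each round and combines the rounds. To pass from the sample to the population, LRY then prove uniform convergence and divide the error into three parts. We replace these steps by one pointwise inequality, (5), and its expectation. Averaging exponential weights over the data is a familiar device for Gibbs estimators (Catoni 2007).

The subsampling mechanism of Theorem 3.3 and its privacy argument are due to Ghazi et al. (2024). We adapt them to replacement of a sample and supply our own utility proof. Dhulipala and Li (2024) study maximum coverage under the same one-entry adjacency as LRY, with an approximation ratio slightly below $1-1/e$.

**Undoing randomized response.** The local algorithm inverts a transition matrix, as in Evfimievski et al. (2002). LRY prove invertibility with moment generating functions. They bound the inverse through Cramer's rule and the order of vanishing of a determinant. Hehir (2023) gave the product estimator (7) and identified it with the matrix estimator by the Lehmann–Scheffé theorem. We use his estimator and obtain the identification from one matrix multiplication.

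## 2. Problem Setup and Preliminary Results

### 2.1. Influence sampling and maximization

Let $G=(V,p)$ be an undirected graph with $n\ge2$ nodes, and keep each edge $e$ independently with probability $p_e$. The influence $I_G(S)$ is the expected number of nodes connected to $S$ by kept edges, including the nodes of $S$. An *influence sample* $x\subseteq V$ is the component of a uniformly random node in a fresh realization. We identify $x$ with its indicator vector. By definition,
$$F(S):=\Pr[S\cap x\ne\emptyset]=I_G(S)/n.$$
The input $\mathbf x=(x^1,\dots,x^m)$ consists of $m$ independent samples, and $N(S)$ denotes the number of them that meet $S$.

Throughout, $1\le k\le n$, $0<\alpha\le1$, $\epsilon>0$ and $c=1-1/e$. Fix a set $S^*$ attaining $\mathsf{OPT}=\max_{|S|\le k}I_G(S)$, and write $S+v$ for $S\cup\{v\}$. For a sequence $y=(v_1,\dots,v_k)\in V^k$, put $S_0=\emptyset$ and $S_i=\{v_1,\dots,v_i\}$. Call $y$ *bad* if
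$$F(S_k)<cF(S^*)-\alpha.$$
An algorithm *succeeds* if its sequence of choices is not bad, that is, if $I_G(S_k)\ge(1-1/e)\mathsf{OPT}-\alpha n$.

For $f\in\{F,N\}$, the *regret* of $y$ measures how far its steps fall short of greedy steps:
$$R_f(y)=\sum_{i=1}^k\Big[\max_{u\in V}f(S_{i-1}+u)-f(S_i)\Big]\ge0.$$
Since $f$ is monotone, each maximum is attained by some $u\notin S_{i-1}$.

**Lemma 2.1 (Greedy inequality).** *For $f\in\{F,N\}$ and every $y\in V^k$, we have $R_f(y)\ge cf(S^*)-f(S_k)$.*

The only result that we quote without proof is the lemma of Hoeffding (1963): if $|Y|\le B$, then for every real $\lambda$,
$$\mathbb E e^{\lambda Y}\le\exp\big(\lambda\,\mathbb EY+\lambda^2B^2/2\big). \tag{3}$$

### 2.2. Influence Sample Differential Privacy

**Definition 2.2 (ISDP; LRY).** An algorithm $\mathcal M$ is *$\epsilon$-ISDP* if $\Pr[\mathcal M(\mathbf x)=y]\le e^\epsilon\Pr[\mathcal M(\mathbf x')=y]$ for every output $y$ and all $\mathbf x,\mathbf x'\in\{0,1\}^{n\times m}$ that differ in one entry. It is *locally $\epsilon$-ISDP* if it sees the entries only after each has been independently randomized with this guarantee.

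We prove privacy for the sequence of seeds, which implies privacy for the seed set. Run times count arithmetic operations, as in LRY.

## 3. Differentially Private Seeding Algorithms

### 3.1. Central DP with Exponential Mechanism

> **Algorithm 1** (parameter $\eta>0$). Start with $S=\emptyset$. Repeat $k$ times: add a node $v\notin S$, drawn with probability proportional to $\exp\big(\eta[N(S+v)-N(S)]\big)$.

The central algorithm of LRY is the case $\eta=\epsilon/(2k)$.

**Theorem 3.1 (Central guarantee, corrected).** *Algorithm 1 with $\eta=\epsilon/(2k)$ is $\epsilon$-ISDP and runs in time $O(knm)$. It succeeds with probability at least $1-n^{-k}$ whenever*
$$m\ge\max\Big\{\frac{8k}{\alpha\epsilon},\frac4{\alpha^2}\Big\}\,k\ln n.$$

The proof is in Appendix A.2. It gives the printed bound (1) when $k=1$ or $\epsilon\ge8k\alpha/9$. The next result, proved in Appendix A.3, shows that the order $k^2\ln n/\epsilon$ cannot be lowered for this algorithm.

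**Proposition 3.2 (The factor $k$ is necessary).** *Fix $k$ and $\epsilon$, and let $\alpha=1/20$. Let $G$ consist of $k$ disjoint stars on $n/k$ nodes each, with edge probabilities $1/2$. If $m\le k^2\ln n/(2\epsilon)$, then the success probability of Algorithm 1 with $\eta=\epsilon/(2k)$ tends to $0$ as $n\to\infty$.*

For example, take $\epsilon=1$ and $k=10^4$. Bound (1) asks for $3600\,k\ln n$ samples, but the algorithm fails for every $m\le5000\,k\ln n$.

Subsampling, as in Ghazi et al. (2024), restores linear dependence on $k$.

**Theorem 3.3 (Subsampled variant).** *Let $q=(e^\epsilon-1)/(e^\epsilon+1)$. Replace each sample by $\emptyset$ independently with probability $1-q$, and run Algorithm 1 with $\eta=\ln2$. This procedure is $\epsilon$-ISDP and runs in time $O(knm)$. It succeeds with probability at least $1-n^{-k}$ whenever $m\ge9k\ln n/(2q\alpha^2)$. In particular, (1) suffices for all $\epsilon\ge\ln3$.*

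The proof is in Appendix A.4.

### 3.2. Local DP with Randomized Response

Flip each entry of $\mathbf x$ independently with probability $\rho=1/(1+e^\epsilon)$ to obtain $\tilde{\mathbf x}$. For $|S|=l$, let $C$ be the matrix with entries
$$C(a,b)=\Pr\big[\mathrm{Bin}(b,1-\rho)+\mathrm{Bin}(l-b,\rho)=a\big],\qquad 0\le a,b\le l,$$
where the binomials are independent. Thus $C(a,b)$ is the probability that $|S\cap\tilde x|=a$ when $|S\cap x|=b$.

Let $\tilde{\mathbf f}$ be the empirical distribution of $|S\cap\tilde x^t|$ over the $m$ samples. LRY solve $C\mathbf f=\tilde{\mathbf f}$ and estimate $I_G(S)$ by $J_m(S)=n(1-f_0)$. Their local algorithm is the following.

> **Algorithm 2.** Form $\tilde{\mathbf x}$ and start with $S=\emptyset$. Repeat $k$ times: add a node $v$ maximizing $J_m(S+v)$.

Put
$$\kappa=\frac{1-\rho}{1-2\rho}=\frac1{1-e^{-\epsilon}}.$$

**Theorem 3.4 (Local guarantee).** *Algorithm 2 is well defined, is locally $\epsilon$-ISDP, and can be run in time $O(knm)$. It succeeds with probability at least $1-n^{-k}$ whenever*
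$$m\ge16\min\{k,e^\epsilon\}^2\,\kappa^{2k}\,\frac{k\ln n}{\alpha^2}.$$

The proof is in Appendix A.5. Since $1\le\kappa\le(1/2-\rho)^{-1}$, the theorem implies (2). Appendix A.6 also checks this against the exact definition of $V_{\rho,k}$ in LRY. For $\epsilon\le1$ our sample size is $O\big(k(1+1/\epsilon)^{2k}\ln n/\alpha^2\big)$, compared with their $O\big(k^3\epsilon^{-2k^2}\ln n/\alpha^2\big)$.

## 4. Discussion and future directions

**Scope.** The upper bounds use only that the samples are independent random subsets of $V$ with a common distribution. They therefore also hold for directed graphs and other live-edge diffusion models.

**What remains open.** For every $\epsilon$, the sample size (1) suffices for a private algorithm that enumerates all $k$-subsets (Appendix A.6). Theorems 3.1 and 3.3 attain it in time $O(knm)$ unless $k\ge2$ and $\epsilon<\min\{\ln3,\,8k\alpha/9\}$. We do not know whether another algorithm does so in that remaining range.

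## Appendix A. Proofs and Supplementary Results

### A.1. Proof of Lemma 2.1

Let $r_i\ge0$ be the $i$th term of $R_f(y)$, and let $d_i=f(S^*)-f(S_i)$. A sample that meets $S^*$ and misses $S_{i-1}$ contributes to the marginal gain of some $u\in S^*$. Hence
$$d_{i-1}\le\sum_{u\in S^*}\big[f(S_{i-1}+u)-f(S_{i-1})\big]\le k\,(d_{i-1}-d_i+r_i).$$
So $d_i\le(1-1/k)d_{i-1}+r_i$. Iterating from $d_0=f(S^*)$ gives $d_k\le f(S^*)/e+R_f(y)$, which is the claim. ∎

### A.2. Proof of Theorem 3.1

Given $\mathbf x$, Algorithm 1 produces a sequence $y$ of distinct nodes with probability
$$P_{\mathbf x}(y)=\prod_{i=1}^k\frac{e^{\eta N(S_i)}}{\sum_{u\notin S_{i-1}}e^{\eta N(S_{i-1}+u)}}. \tag{4}$$

**Privacy.** Changing one entry changes each value of $N$ by at most $1$. It therefore changes (4) by a factor of at most $e^{2k\eta}=e^\epsilon$.

**Utility.** Bound each denominator in (4) below by its largest term and apply Lemma 2.1. For $0\le\lambda\le\eta$,
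$$P_{\mathbf x}(y)\le e^{-\eta R_N(y)}\le e^{-\lambda R_N(y)}\le e^{\lambda[N(S_k)-cN(S^*)]}=\prod_{t=1}^m e^{\lambda Y_t}, \tag{5}$$
where $Y_t=\mathbf 1[S_k\cap x^t\ne\emptyset]-c\,\mathbf 1[S^*\cap x^t\ne\emptyset]$.

Fix a bad $y$. The $Y_t$ are independent, with $|Y_t|\le1$ and $\mathbb EY_t<-\alpha$. For $\lambda=\min\{\eta,\alpha\}$, inequality (3) gives
$$\mathbb Ee^{\lambda Y_t}\le e^{-\lambda\alpha/2}. \tag{6}$$
Thus $y$ is produced with probability $\mathbb EP_{\mathbf x}(y)\le e^{-m\lambda\alpha/2}\le n^{-2k}$. Summing over the at most $n^k$ bad sequences proves the claim.

**Run time.** Keep a flag for each sample already covered. All marginal gains in one step then take $O(nm)$ operations. ∎

### A.3. Proof of Proposition 3.2

Seeding the $k$ centers shows that $\mathsf{OPT}\ge n/2$. A leaf has influence $1+\frac12+\frac14(n/k-2)=1+n/(4k)$, so $k$ leaves have influence at most $k+n/4$. Since $c/2-1/20>0.26$, for large $n$ the algorithm can succeed only by choosing a center.

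Let $M=k^2\ln n/(2\epsilon)\ge m$. The number of samples lying in a given star is binomial, with mean and variance at most $M/k$. By Chebyshev's inequality and a union bound, every star holds at most $2M/k$ samples, except with probability $k^2/M=2\epsilon/\ln n$.

On that event every marginal gain lies in $[0,2M/k]$. Every weight in Algorithm 1 then lies between $1$ and $e^{2\eta M/k}=\sqrt n$, so each step chooses a center with probability at most $k\sqrt n/(n-k)$. The success probability is therefore at most
$$\frac{2\epsilon}{\ln n}+\frac{k^2\sqrt n}{n-k},$$
which tends to $0$. ∎

### A.4. Proof of Theorem 3.3

**Privacy.** Fix $y$, an index $t$, and all the other samples after subsampling. Let $P(z)$ be the probability that Algorithm 1 produces $y$ when its $t$th sample is $z$. With $\eta=\ln2$, formula (4) reads
$$P(z)=2^{N(S_k)}\Big/\prod_{i=1}^k\sum_{u\notin S_{i-1}}2^{N(S_{i-1}+u)-N(S_{i-1})}.$$
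Replacing $\emptyset$ by $z$ at most doubles the numerator and decreases no marginal gain. Hence $0\le P(z)\le2P(\emptyset)$.

Whatever $x^t$ is, the probability $(1-q)P(\emptyset)+qP(x^t)$ therefore lies between $(1-q)P(\emptyset)$ and $(1+q)P(\emptyset)$. These bounds differ by the factor $(1+q)/(1-q)=e^\epsilon$. Averaging over the subsampling of the other samples proves privacy.

**Utility.** A bad sequence exists only if $\alpha<c<\ln2$, so we may take $\lambda=\alpha$ in (5) and (6). Subsampling replaces $Y_t$ by $0$ with probability $1-q$. For a bad $y$, each factor in (5) thus has expectation at most
$$1-q\big(1-e^{-\alpha^2/2}\big)\le e^{-4q\alpha^2/9}.$$
Here we used $1-e^{-z}\ge z-z^2/2\ge8z/9$ for $z=\alpha^2/2<1/5$. So each bad sequence has probability at most $e^{-4qm\alpha^2/9}\le n^{-2k}$, and we sum as before.

The run time is unchanged, and $\epsilon\ge\ln3$ gives $q\ge1/2$. ∎

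### A.5. Proof of Theorem 3.4

**Privacy.** Each reported bit has likelihood ratio at most $(1-\rho)/\rho=e^\epsilon$, and the algorithm reads only the reported bits.

**The estimator.** The substitution $(X,Z)\mapsto((1-\rho)X+\rho Z,\ \rho X+(1-\rho)Z)$ sends $X^{l-b}Z^b$ to $\sum_aC(a,b)X^{l-a}Z^a$. This substitution is invertible because $1-2\rho\ne0$. Hence $C$ is invertible and $J_m$ is well defined.

Following Hehir (2023), put
$$W_t(S)=\prod_{v\in S}\frac{1-\rho-\tilde x^t_v}{1-2\rho}. \tag{7}$$
For any fixed $x^t\in\{0,1\}^n$, the factors are independent with means $1-x^t_v$. So
$$\mathbb E[W_t(S)\mid x^t]=\mathbf 1[S\cap x^t=\emptyset]. \tag{8}$$
If $|S|=l$ and $|S\cap\tilde x^t|=a$, then $W_t(S)$ equals $w_a:=\kappa^{l-a}(1-\kappa)^a$, and $|w_a|\le\kappa^l$. In this notation (8) says that $\mathbf w^\top C=(1,0,\dots,0)$. Therefore $f_0=\mathbf w^\top C\mathbf f=\mathbf w^\top\tilde{\mathbf f}$, that is,
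$$J_m(S)=n-\frac nm\sum_{t=1}^mW_t(S). \tag{9}$$

**Utility.** Fix a bad $y$. For each $i$, fix a node $u_i\notin S_{i-1}$ maximizing $F(S_{i-1}+u)$. These nodes do not depend on the data, so the variables
$$Y_t=\sum_{i=1}^k\big[W_t(S_{i-1}+u_i)-W_t(S_i)\big]$$
are independent. By (8) and Lemma 2.1, $\mathbb EY_t=-R_F(y)<-\alpha$. Since $\sum_{j\ge0}\kappa^{-j}=e^\epsilon$, we also have
$$|Y_t|\le2\sum_{i=1}^k\kappa^i\le B:=2\min\{k,e^\epsilon\}\kappa^k.$$

If the algorithm produces $y$, then $J_m(S_i)\ge J_m(S_{i-1}+u_i)$ for every $i$, and so $\sum_tY_t\ge0$ by (9). By Markov's inequality and (3) with $\lambda=\alpha/B^2$, this has probability at most
$$\mathbb Ee^{\lambda\sum_tY_t}\le e^{-m\alpha^2/(2B^2)}\le n^{-2k}.$$
Summing over the at most $n^k$ bad sequences proves the claim.

**Run time.** Store the $m$ products $W_t(S)$. Adding a node multiplies each by one factor, so (9) evaluates all candidates in one step with $O(nm)$ operations. ∎

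### A.6. Supplementary remarks

None of these remarks is needed for the proofs above.

**The constant $V_{\rho,k}$.** LRY define it as an upper bound on $|1-C^{-1}(a,b)|$ over all entries and all $l\le k$. Row $0$ of $C^{-1}$ is $\mathbf w^\top$. Taking $l=k$ gives $V_{\rho,k}\ge\kappa^k-1$, and taking $l=1$ gives $V_{\rho,k}\ge\kappa\ge1$. Thus $\kappa^k\le2V_{\rho,k}$, and Theorem 3.4 needs at most $64k^3V_{\rho,k}^2\ln n/\alpha^2$ samples for every $\epsilon$.

**The empirical guarantee.** Inequality (5) holds with any set of size at most $k$ in place of $S^*$. Take $\lambda=\eta=\epsilon/(2k)$ and sum over sequences. For fixed $\mathbf x$ and every $s>0$, this gives
$$\Pr\Big[N(S_k)\le c\max_{|S|=k}N(S)-\frac{2k^2}{\epsilon}(\ln n+s)\Big]\le e^{-ks}.$$
This is Theorem 3.1 of LRY, with $e^{-ks}$ in place of $ke^{-s}$.

**Bound (1) without efficiency.** Draw a $k$-subset $S$ with probability proportional to $e^{\epsilon N(S)/2}$. This is $\epsilon$-ISDP, since one entry changes each weight by a factor of at most $e^{\epsilon/2}$. For $0\le\lambda\le\epsilon/2$, the probability of $S$ is at most
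$$e^{-\lambda[\max_{|T|=k}N(T)-N(S)]}\le e^{\lambda[N(S)-cN(S^*)]}.$$
The utility argument of Appendix A.2 then applies with $\eta=\epsilon/2$. It shows that $\max\{8/(\alpha\epsilon),4/\alpha^2\}\,k\ln n$ samples suffice, which is less than (1).
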